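# Information transfer can cause mean-square divergence of the ensemble Kalman filter for the six-site Lorenz 96 model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether error bounds for the ensemble Kalman filter survive when the ensemble is not assumed to stay bounded. The setting is the perturbed observation method with additive inflation, applied to the Lorenz 96 model with two of every three sites observed. Under a boundedness hypothesis, Takeda obtained bounds of the same form with and without the covariance projection. We show that the two methods separate once this hypothesis is dropped. The projected method remains accurate for short observation intervals. For six sites, the mean squared error of the non-projected method can grow exponentially, even with exact integration and all members started at the true state. With $m\ge4$ members, inflation $\alpha^2$, noise variance $r^2$ and a short observation interval $\tau$, this happens whenever $C\le\alpha^2/r^2\le C^{-1}(\tau r)^{-(m-1)/(m-2)}$, where $C$ depends only on $m$. With two or three members, it happens for every $\tau$ and all sufficiently large $\alpha$.

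## 1. Introduction

This paper concerns the long-time error of data assimilation for a partially observed dissipative system. The ensemble Kalman filter (EnKF) corrects unobserved components through their sample covariance with the observed ones. This transfer of information is a main reason to use an ensemble. We study what it can cost.

Error analysis seeks bounds that hold for all times and vanish with the observation noise. Such bounds are known for the fully observed EnKF with additive inflation [2], and for 3DVar applied to the Lorenz 96 model with the $2/3$-pattern observation [3]. For the partially observed EnKF, Biswas and Branicki [4] project the covariance onto the observed subspace, which removes the transfer. Sanz-Alonso and Waniorek [5] keep the transfer and project every member onto an absorbing ball. Takeda [1] treats the perturbed observation (PO) method for the Lorenz 96 model, and obtains bounds of the same form with and without the covariance projection. Both theorems of [1] assume that the ensemble stays in the absorbing ball. Under Gaussian noise, the unmodified algorithm leaves this ball almost surely (Remark 2.1).

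Whether such excursions matter is a question of stability. Blow-up has been observed numerically for the Lorenz 96 model [6], where the stiffness of the numerical integration plays a role [7]. Kelly, Majda and Tong [8] proved divergence for a specially constructed map. Their basic mechanism, a rotation followed by extrapolation along the ensemble, is also our starting point. Mean-square boundedness is known for full-rank observations satisfying an observable energy criterion [9], and for adaptive inflation [10]. These results do not decide what happens for the exact Lorenz 96 flow with dense, frequent and accurate observations and large constant inflation, which is the regime of the accuracy theorems.

Our aim is to determine how far the boundedness hypothesis of [1] can be removed. The contributions are the following.

1. With the covariance projection, the hypothesis is unnecessary. For every dimension covered by [1] and small $\tau$, inflation $\alpha^2\ge C\tau r^2$ gives a uniform $O(r^2)$ bound (Theorem 3.1).
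2. Without the projection, for six sites, $m\ge4$, small $\tau$ and large $\alpha/r$, we bound the growth rate of the error moments from below (Theorem 3.3). The mean squared error diverges on an explicit range of $\alpha$, which widens as the observations become more frequent or more accurate (Corollary 3.9).
3. For six sites and any $m\ge2$, $\tau$ and $r$, the moment of order $m-1$ diverges for all large $\alpha$, at a rate that tends to infinity with $\alpha$ (Theorem 3.4).

Thus, for every ensemble size, the mean squared error diverges at some parameters that satisfy the conditions in the proof of [1, Theorem 3.5] (Remark 3.1). To our knowledge, this is the first proof of mean-square divergence of the discrete-time EnKF for the exactly integrated Lorenz 96 model.

Section 2 fixes the model and the algorithm. Section 3 gives the upper and lower bounds, and Section 4 discusses their limitations. The lemmas are proved in the appendices.

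## 2. Filtering problem and algorithm

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and the induced operator norm. For an ensemble $V=[v^{(k)}]_{k=1}^m$ with $m\ge2$, $dV$ is the matrix of deviations from the mean. The values of a coordinate $g$ on the members form a vector $g=(g_k)\in\mathbb R^m$, with mean $\bar g$ and perturbation $dg=g-\bar g\mathbf 1$. The $k$-th basis vector of $\mathbb R^m$ is $\mathbf 1_k$. An ensemble is *collapsed* if all its members coincide.

### 2.2. State space model

Let $J\ge6$ be a multiple of $3$ and $F\in\mathbb R$. The Lorenz 96 model is
$$
\dot u^j=(u^{j+1}-u^{j-2})u^{j-1}-u^j+F,\qquad j\in\mathbb Z/J\mathbb Z .
$$
With $\rho=\sqrt{2J}|F|$, the energy inequality for its flow gives
$$
|\Psi_t(u)|\le e^{-t}|u|+(1-e^{-t})\rho. \tag{1}
$$
The true state is $u_n=\Psi_\tau(u_{n-1})$, for an arbitrary fixed $u_0$ with $|u_0|\le\rho$. The matrix $H$ selects the $N_y=2J/3$ sites that are not multiples of $3$, and $\Pi=H^\top H$. We observe $y_n=Hu_n+\xi_n$, with independent $\xi_n\sim\mathcal N(0,r^2I)$ and $r>0$.

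For $J=6$ we use special coordinates. The variables $u^j_\pm=u^j\pm u^{j+3}$ satisfy
$$
\dot u_+^j=u_-^{j-1}u_-^{j+1}-u_+^j+2F,\qquad \dot u_-^j=u_+^{j-1}u_-^{j+1}-u_-^j .
$$
Define
$$
w=z+ix=\frac{u_-^3-iu_+^2}{\sqrt2},\qquad f=\frac{u_+^1+iu_-^2}{\sqrt2},\qquad s=q+i\omega=\frac{u_+^3+iu_-^4}{\sqrt2}.
$$
The model becomes a system of three rotations that drive one another:
$$
\begin{aligned}
\dot w&=(i\sqrt2\,\omega-1)w-i\sqrt2F,\\
\dot f&=(i\sqrt2\,z-1)f+\sqrt2F,\\
\dot s&=(-i\sqrt2\operatorname{Im}f-1)s+\sqrt2F.
\end{aligned}\tag{2}
$$
The coordinates are orthonormal. The unobserved ones are $z$ and $q$. The observed ones are $x$ and $\mathbf o=(\omega,\operatorname{Re}f,\operatorname{Im}f)$. We put $h=\sqrt2(1-e^{-\tau})$.

### 2.3. The ensemble Kalman filter

The PO method computes the forecast $\hat v_n^{(k)}=\Psi_\tau(v_{n-1}^{(k)})$ and its covariance $\hat P_n=d\hat V_n\,d\hat V_n^\top/(m-1)$. It then sets
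$$
v_n^{(k)}=\hat v_n^{(k)}+K_n\big(y_n+\xi_n^{(k)}-H\hat v_n^{(k)}\big),\qquad
K_n=\hat P_n^\alpha H^\top(H\hat P_n^\alpha H^\top+r^2I)^{-1}.
$$
Here $\xi_n^{(k)}\sim\mathcal N(0,r^2I)$, and all noises and $V_0$ are mutually independent. For $\alpha>0$, the *non-projected* method uses $\hat P_n^\alpha=\hat P_n+\alpha^2I$, and the *projected* method uses $\hat P_n^\alpha=\Pi(\hat P_n+\alpha^2I)\Pi$. In both cases,
$$
(1-\kappa)I\preceq HK_n\preceq I,\qquad \kappa:=\frac{r^2}{r^2+\alpha^2}. \tag{3}
$$

Let $\mathcal F_n$ be generated by $V_0$ and the noises up to time $n$. We write
$$
v_n^{(k)}=v_n^{\circ(k)}+K_n(\xi_n+\xi_n^{(k)}),\qquad v_n^{\circ(k)}=\hat v_n^{(k)}+K_nH(u_n-\hat v_n^{(k)}). \tag{4}
$$
The *noise-free analysis* $v_n^{\circ(k)}$ and the gain $K_n$ are $\mathcal F_{n-1}$-measurable.

**Remark 2.1.** Given $\mathcal F_{n-1}$, the vector $Hv_n^{(k)}$ is Gaussian with covariance at least $2(1-\kappa)^2r^2I$. The conditional probability of $|v_n^{(k)}|>\rho$ is therefore bounded below at every step. Hence the ensemble leaves the absorbing ball almost surely.

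## 3. Error analysis

We denote the error of a member by $\delta_n^{(k)}=v_n^{(k)}-u_n$.

### 3.1. Error bound with the covariance projection

**Theorem 3.1 (Unconditional bound for the projected method).** There exist $\tau_0,C>0$, depending only on $J$ and $F$, with the following property. If $\tau\le\tau_0$ and $\alpha^2\ge C\tau r^2$, then the projected method satisfies
$$
\mathbb E|\delta_n^{(k)}|^2\le(1-\tau/4)^n\,\mathbb E|\delta_0^{(k)}|^2+8N_yr^2/\tau
$$
for all $n$ and $k$.

We need a variant of the forecast estimates of [1, 3] that holds outside the absorbing ball.

**Lemma 3.2.** There exist $\tau_0,C_0>0$ such that, for $\tau\le\tau_0$, $|u|\le\rho$ and every $v\in\mathbb R^J$, the vector $\hat\delta=\Psi_\tau(v)-\Psi_\tau(u)$ satisfies
$$
|\hat\delta|^2\le(1-\tau/4)|v-u|^2+C_0\tau|\Pi\hat\delta|^2 .
$$

All lemmas of this section are proved in Appendix B.

*Proof of Theorem 3.1.* The projected gain has its range in the observed subspace. With $\hat\delta=\hat v_n^{(k)}-u_n$, equations (3) and (4) give
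$$
\mathbb E\big[|\delta_n^{(k)}|^2\mid\mathcal F_{n-1}\big]\le|\hat\delta|^2-(1-\kappa^2)|\Pi\hat\delta|^2+2N_yr^2 .
$$
Decrease $\tau_0$ so that $C_0\tau_0\le1/2$, and take $C=2C_0$. Then $1-\kappa^2\ge1-\kappa\ge C_0\tau$. Apply Lemma 3.2 and iterate. ∎

### 3.2. Error growth without the covariance projection

In this subsection, $J=6$ and the method is non-projected. We assume that the support of the law of $V_0$ contains a collapsed ensemble. This holds whenever the initial members are i.i.d., and in particular when they all equal $u_0$. For any fixed $k$, put
$$
\Lambda_p=\liminf_{n\to\infty}\big(\mathbb E|\delta_n^{(k)}|^p\big)^{1/n}.
$$
Thus $\Lambda_p>1$ means that the $p$-th moment grows at least exponentially.

**Theorem 3.3 (Lower bound for frequent observations).** For every $m\ge4$ there is $c=c(m)>0$ with the following property. If $\kappa\le c$ and $\tau\max\{1,\rho,r\}\le1/3$, then for all $p\ge1$,
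$$
\Lambda_p\ \ge\ \Big(\frac c\kappa\Big)^p\,c\,\kappa\,\min\Big\{1,\frac{\kappa}{\tau r}\Big\}^{m-1}. \tag{5}
$$

**Theorem 3.4 (Lower bound for large inflation).** Let $m\ge2$, $F\in\mathbb R$, $\tau,r>0$ and $\lambda>1$. There is $\alpha_0=\alpha_0(m,F,\tau,r,\lambda)$ such that $\Lambda_{m-1}\ge\lambda$ for all $\alpha\ge\alpha_0$. In particular, $\Lambda_2\ge\lambda$ for these $\alpha$ if $m\in\{2,3\}$.

We first explain the idea. Suppose that $z$ is very large. The forecast rotates $w$ by the angle $\psi=h\omega$, so the members lie on a short circular arc. The analysis follows the tangent of this arc back to $x\approx0$, which multiplies $z$ by $e^{-\tau}/\cos\psi$.

An angle of order one would normally require an extremely unlikely observation error at every step. However, the same regression also displaces $\omega$, and the inflation leaves a fraction $\kappa$ of this displacement. The next angle is therefore close to
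$$
\mathcal T(\psi)=\kappa e^{-\tau}(\psi-\tan\psi).
$$
This map has an unstable two-cycle on which $\cos\psi$ is of order $\kappa$. When $\tau r\le\kappa$, the ensemble follows the cycle for one more step with probability of order $\kappa$, while $z$ gains a factor of order $1/\kappa$. The second moment thus gains a factor of order $1/\kappa$, whatever the ensemble size.

The proof must also control the spread and the remaining coordinates. We begin with the forecast at large amplitude.

**Lemma 3.5.** Let $(\varepsilon w(0),f(0),s(0))$ range over a compact set on which $\varepsilon w(0)\neq0$ and $\omega(0)\ne0$. As $\varepsilon\downarrow0$, the solution of (2) satisfies, uniformly,
$$
\varepsilon w(\tau)=e^{-\tau+ih\omega(0)}\varepsilon w(0)+o(1),\qquad s(\tau)=e^{-\tau}s(0)+hF+o(1).
$$
Moreover, $|f(\tau)|\le|f(0)|+h|F|$.

Let $W_n=\bar z_n^\circ$ be the mean of $z$ over the noise-free analysis, and let $G_n=W_{n+1}/W_n$. When $W_n>0$, the *state* of the filter is
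$$
\mathcal Z_n=(R^\circ,x^\circ,q^\circ,\omega^\circ,f^\circ,k_R,k_q,HK_n).
$$
Here $R^\circ=z^\circ/W_n$, and $W_nk_R$ and $k_q$ are the rows of $K_n$ for $z$ and $q$. The last entry of a state is always a symmetric matrix satisfying (3).

We parametrize the noise by the increments of the observed coordinates, $\zeta^{(k)}=HK_n(\xi_n+\xi_n^{(k)})$. For $\kappa\le1/2$, the vector $\zeta\in\mathbb R^{4m}$ is conditionally a centered Gaussian with
$$
\tfrac14r^2I\preceq\operatorname{Cov}\zeta\preceq(m+1)r^2I. \tag{6}
$$
The analysis members have $z_k=W_nR_k$ and
$$
R_k=R_k^\circ+k_R\cdot(HK_n)^{-1}\zeta^{(k)},\qquad q_k=q_k^\circ+k_q\cdot(HK_n)^{-1}\zeta^{(k)}. \tag{7}
$$
The *rescaled forecast* at time $n+1$ is $(b,\hat f,\hat s)$, where $b=\hat w/W_n$. Its $f$-components acquire independent random phases.

**Lemma 3.6.** Take a convergent sequence of states with amplitudes $W\to\infty$. For the limit state, let $U$ be the set of $\zeta$ such that $R_k>0$ and $0<|h\omega_k|<\pi/2$ for all $k$. Restricted to $\zeta\in U$, the joint law of $\zeta$ and the rescaled forecast converges to that of $\zeta$ and
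$$
b_k=e^{-\tau+ih\omega_k}R_k,\qquad \hat s_k=e^{-\tau}s_k+hF,\qquad \hat f_k=e^{-\tau+i\theta_k}f_k. \tag{8}
$$
Here the $\theta_k$ are uniform on $[0,2\pi)$, independent of each other and of $\zeta$.

The next lemma shows that large amplitudes are reached from the initial ensemble.

**Lemma 3.7.** There is $Q_0<\infty$ with the following property. If $\omega_0\ne0$ and $\cos h\omega_0\ne0$, then the support of $\hat V_3$ contains a sequence of collapsed ensembles with
$$
\hat z\to+\infty,\quad \hat x=0,\quad \hat\omega\to e^{-\tau}\omega_0,\quad|\hat f|\le h|F|,\quad|\hat q|\le Q_0 .
$$

The main estimate is the following.

**Lemma 3.8.** Assume one of the following.

- (a) The conditions of Theorem 3.3 hold with $c(m)$ small enough, and $\lambda$ is the right-hand side of (5).
- (b) The conditions of Theorem 3.4 hold with $\alpha_0$ large enough, and $p=m-1$.

Then there exist $W_*>0$ and sets of states $\mathcal K_n$, on which all $R^\circ_k\ge1/2$, with the following properties. The events $E_n=\{W_n\ge W_*,\ \mathcal Z_n\in\mathcal K_n\}$ satisfy $\mathbb P(E_3)>0$ and
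$$
\mathbb E\big[G_n^p\,\mathbb 1\{G_n>1,\ \mathcal Z_{n+1}\in\mathcal K_{n+1}\}\mid\mathcal F_{n-1}\big]\ge\lambda\quad\text{on }E_n. \tag{9}
$$

*Proof of Theorems 3.3 and 3.4.* By (9), we have $\mathbb E[W_{n+1}^p\mathbb 1_{E_{n+1}}]\ge\lambda\,\mathbb E[W_n^p\mathbb 1_{E_n}]$. By (4), the $z$-coordinate of $v_n^{(k)}$ has conditional mean at least $W_n/2$ on $E_n$. Jensen's inequality yields
$$
\mathbb E|v_n^{(k)}|^p\ge(W_*/2)^p\,\mathbb P(E_3)\,\lambda^{n-3},\qquad n\ge3 .
$$
By the covariance bound in Remark 2.1, $\mathbb E|\delta_n^{(k)}|^p$ is bounded away from zero. Since $|u_n|\le\rho$, it follows that $\mathbb E|v_n^{(k)}|^p\le C'\,\mathbb E|\delta_n^{(k)}|^p$ with $C'$ independent of $n$. Hence $\Lambda_p\ge\lambda$. The last claim of Theorem 3.4 follows from Jensen's inequality. ∎

**Corollary 3.9.** Let $m\ge4$ and $\tau\max\{1,\rho,r\}\le1/3$. There exist constants $C=C(m)$ and $C_p=C(m,p)$ such that:

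1. $\Lambda_2>1$ if $C\le\alpha^2/r^2\le C^{-1}(\tau r)^{-(m-1)/(m-2)}$;
2. $\Lambda_p>1$ if $p>1$ and $C_p\le\alpha^2/r^2\le(2\tau r)^{-1}$;
3. $\Lambda_m>1$ for every $\alpha^2\ge Cr^2$, provided that $\tau r\le1/C$.

*Proof.* The right-hand side of (5) equals $c^{p+1}\min\{\kappa^{1-p},\ \kappa^{m-p}(\tau r)^{1-m}\}$. For $\alpha\ge r$ we have $r^2/(2\alpha^2)\le\kappa\le r^2/\alpha^2$. Each claim follows by substitution. ∎

In particular, fix $\tau$ small and $\alpha/r$ large, and let $r\to0$. If $\mathbb E|\delta_0^{(k)}|^2<\infty$, the long-time mean squared error is $O(r^2)$ with the projection. Without the projection, it is infinite for every sufficiently small $r$.

**Remark 3.1.** Fix $F$, $r$ and $m$. In the notation of [1], the proof of Theorem 3.5 there requires a lower bound on $\alpha$ that does not depend on $\tau$, together with
$$
\max\{\Theta a_1+\widetilde\Theta b_1,\ \Theta+\widetilde\Theta b_2\}<1 .
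$$
Here $a_1,b_2=O(\tau)$, $b_1=1-\tau+O(\tau^2)$, and both $\Theta$ and $\widetilde\Theta-1$ are $O(\alpha^{-4})$. These conditions hold for $\alpha=\tau^{-1/3}$ and small $\tau$, where Corollary 3.9 gives $\Lambda_2>1$ for $m\ge4$. They also hold for fixed small $\tau$ and all large $\alpha$, where Theorem 3.4 gives $\Lambda_2>1$ for $m=2,3$. Hence, for no ensemble size do these conditions imply a mean-square bound without the boundedness hypothesis.

## 4. Conclusions

The two theorems of [1] depend on the boundedness hypothesis in different ways. It can be removed for the projected method. For the non-projected method with six sites, the cross-covariance produces exponential growth of the mean squared error in the parameter ranges above. These ranges include every ensemble size, arbitrarily frequent observations and arbitrarily small noise. A mean-square theory covering them must modify the algorithm, for example as in [5] or [10].

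Our lower bounds come from rare excursions. They do not assert almost sure divergence, and they are compatible with the good performance seen in the simulations of [1]. They use the structure (2), so larger $J$ remains open. We have not treated small $\alpha/r$. For $m\ge4$, we also do not know whether inflation beyond the range in Corollary 3.9(1) restores a bounded second moment. It does not restore the $m$-th moment when $\tau r$ is small.

## Appendix A. Matrix calculations

We use the standard ensemble-space form of the update (see, e.g., [11]), adapted to additive inflation. Fix a forecast $\hat V$ and the true state $u$. Put
$$
A=d\hat V,\quad X=HA,\quad\Gamma=(m-1)(\alpha^2+r^2),\quad T=(\Gamma I+X^\top X)^{-1}X^\top,\quad S=I-TX .
$$
Define the weights $\beta^{(k)}=TH(u-\hat v^{(k)})$ and the regressed members $v^{*(k)}=\hat v^{(k)}+A\beta^{(k)}$.

**Lemma A.1.** We have $r|T|\le\sqrt\kappa/2$ and $0\preceq S\preceq I$. Every coordinate $g$ satisfies
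$$
\bar g^*=\bar{\hat g}+d\hat g\cdot\bar\beta,\qquad dg^*=S\,d\hat g .
$$
If $g$ is unobserved, then $g^\circ=g^*$ and the corresponding row of $K$ is $T^\top d\hat g$. If $g$ is observed, then $g_k^\circ=\kappa g_k^*+(1-\kappa)g(u)$.

*Proof.* The bounds follow from the singular value decomposition of $X$. The formula for $dg^*$ follows from $\beta^{(k)}-\bar\beta=-TX\mathbf 1_k$. The remaining claims follow from
$$
K=\big(AA^\top+(m-1)\alpha^2I\big)H^\top(XX^\top+\Gamma I)^{-1}=AT+(1-\kappa)H^\top(I-XT).\qquad∎
$$

Now suppose that $\hat w=b/\varepsilon$, and put $G=\varepsilon\bar z^\circ$. Let $a=d(\operatorname{Im}b)$, and let $Y$ be the $3\times m$ perturbation matrix of $\hat{\mathbf o}$. Set
$$
\Sigma=(I+Y^\top Y/\Gamma)^{-1},\qquad T_0=\Sigma Y^\top/\Gamma .
$$
Then $|\Sigma|\le1$, $|T_0Y|\le1$ and $r|T_0|\le\sqrt\kappa/2$.

**Lemma A.2.** Where $a\neq0$, the quantities $T$, $S$, $\beta^{(k)}$ and $G$ extend continuously to $\varepsilon=0$ as functions of $(\varepsilon,b,\hat f,\hat s,u)$. So does the new state, where also $G>0$. At $\varepsilon=0$ we have $x_k^\circ=x(u)$, $Sa=0$, $T^\top a=0$, and
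$$
\bar\beta=\beta_0-\frac{\overline{\operatorname{Im}b}+a\cdot\beta_0}{a\cdot\Sigma a}\,\Sigma a,\qquad\beta_0=T_0\big(\mathbf o(u)-\bar{\hat{\mathbf o}}\big). \tag{A.1}
$$
Moreover, at $\varepsilon=0$ the weight $\beta^{(k)}$ minimizes
$$
\Gamma|\beta|^2+|\mathbf o(u)-\hat{\mathbf o}_k-Y\beta|^2\quad\text{subject to}\quad\operatorname{Im}b_k+a\cdot\beta=0. \tag{A.2}
$$

*Proof.* For $(y_0,y')\in\mathbb R\times\mathbb R^3$, the vector $T(y_0,y')$ minimizes $\Gamma|\beta|^2+|y'-Y\beta|^2+(y_0-a\cdot\beta/\varepsilon)^2$. Completing the square in the first two terms gives
$$
T(y_0,y')=T_0y'+t\,\Sigma a,\qquad t=\frac{\varepsilon y_0-a\cdot T_0y'}{a\cdot\Sigma a+\Gamma\varepsilon^2}.
$$
The residual $y_0-a\cdot\beta/\varepsilon$ equals $\Gamma\varepsilon t$. For member $k$ we have $\varepsilon y_0=\varepsilon x(u)-\operatorname{Im}b_k$. These expressions are continuous at $\varepsilon=0$, where they give the solution of (A.2) and $T^\top a=0$. Averaging over $k$ gives (A.1). Subtracting the mean of the $m$ constraints from each of them gives $Sa=0$. Lemma A.1 gives the rest. ∎

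Note that (A.1) and (A.2) are unchanged if $\operatorname{Im}b$ is multiplied by a nonzero scalar.

## Appendix B. Proofs

### Proof of Lemma 3.2

Let $\delta(t)=\Psi_t(v)-\Psi_t(u)$ and $\tau\le1$. If $\tau|\delta(0)|\ge8\rho$, then (1) gives
$$
|\hat\delta|\le e^{-\tau}|\delta(0)|+2\rho\le(1-\tau/4)|\delta(0)|,
$$
which suffices.

Suppose now that $\tau|\delta(0)|<8\rho$. Constants below depend only on $J$ and $F$. Let $N$ be the quadratic part of the vector field. As observed in [3], each monomial of $N$ contains an observed factor, so $|N(\delta)|\le C|\delta||\Pi\delta|$. The identity $N(v)\cdot v=0$ and its polarization give
$$
\tfrac12\tfrac{d}{dt}|\delta|^2=-|\delta|^2-N(\delta)\cdot\Psi_t(u).
$$
Hence $\frac12|\delta(0)|^2\le|\delta(t)|^2\le2|\delta(0)|^2$ on $[0,\tau]$ for small $\tau_0$. The same identity gives $\frac d{dt}|\delta|^2\le-|\delta|^2+C|\Pi\delta|^2$.

We also have $|\Pi\dot\delta|\le C|\delta||\Pi\delta|+C|\delta|$. Since $\tau|\delta(t)|$ is bounded, Gronwall's inequality applied backward from $\tau$ gives $|\Pi\delta(t)|\le C(|\Pi\hat\delta|+\tau|\delta(0)|)$. Integrating the inequality for $|\delta|^2$, we obtain
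$$
|\hat\delta|^2\le(1-\tau/2+C\tau^3)|\delta(0)|^2+C\tau|\Pi\hat\delta|^2 .
$$
It remains to decrease $\tau_0$. ∎

### Proof of Lemma 3.5

By (2), each $g\in\{w,f,s\}$ satisfies $\frac d{dt}|g|\le-|g|+\sqrt2|F|$. This bounds $f$, and shows that $b=\varepsilon w$ and $s$ are uniformly bounded and uniformly Lipschitz on $[0,\tau]$.

Take any sequence $\varepsilon\to0$ with convergent initial data. Along a subsequence, $b$ and $s$ converge uniformly and $f$ converges weak-$*$ in $L^\infty$. We use the same letters for the limits. They satisfy
$$
\dot b=(i\sqrt2\omega-1)b,\qquad\dot s=(-i\sqrt2\operatorname{Im}f-1)s+\sqrt2F,\qquad(\operatorname{Re}b)f=0\ \text{ a.e.}
$$
The last identity comes from multiplying the equation for $f$ by $\varepsilon$.

Let $t_0\le\tau$ be maximal such that $f=0$ a.e. on $[0,t_0]$. Then $\omega(t_0)=e^{-t_0}\omega(0)\neq0$, so the argument of $b\ne0$ is strictly monotone near $t_0$. Thus $\operatorname{Re}b$ has finitely many zeros near $t_0$, and $f=0$ a.e. there. This forces $t_0=\tau$. Solving the limit equations with $f=0$ gives the stated limits. The convergence is uniform because the sequence was arbitrary. ∎

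### Proof of Lemma 3.6

We use the first-order periodic averaging theorem [12, Chapter 2] in the following form. Let $\Xi$ be smooth and $2\pi$-periodic in its second argument. Then the solutions of $y'(\vartheta)=\Xi(y,\vartheta/\varepsilon,\varepsilon)$ converge, as $\varepsilon\to0$, to those of the equation averaged at $\varepsilon=0$. The convergence is uniform on compact sets of initial data and times for which the averaged solutions stay in the domain.

Put $\varepsilon=1/W$, and consider one member with $\zeta$ in a compact subset of $U$. Write
$$
b=\varepsilon w,\qquad\vartheta(t)=\sqrt2\int_0^t\operatorname{Re}b,\qquad f=e^{i\vartheta/\varepsilon}g .
$$
Then (2) becomes
$$
\begin{aligned}
\dot b&=(i\sqrt2\omega-1)b-i\sqrt2\varepsilon F,\\
\dot g&=-g+\sqrt2Fe^{-i\vartheta/\varepsilon},\\
\dot s&=\big(-i\sqrt2\operatorname{Im}(e^{i\vartheta/\varepsilon}g)-1\big)s+\sqrt2F .
\end{aligned}
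$$
By the definition of $U$, the limiting $\operatorname{Re}b$ is positive on an interval slightly larger than $[0,\tau]$. We may therefore use $\vartheta$ as the independent variable for $y=(t,b,g,s)$.

The averaging theorem applies to this system together with its variational equation, and averaging deletes the oscillating terms. Hence $y$ and its derivatives with respect to the initial data converge uniformly. In particular,
$$
\hat f_k=e^{-\tau+i\vartheta_k/\varepsilon}f_k+o(1),\qquad\vartheta_k:=\vartheta(\tau).
$$
Differentiating $t(\vartheta_k)=\tau$ gives $\nabla_\zeta\vartheta_k=-\sqrt2(\operatorname{Re}b)\nabla_\zeta t$. Therefore
$$
\vartheta_k\to R_k\sin(h\omega_k)/\omega_k\quad\text{in }C^1_{\rm loc}(U).
$$
The limit is a real-analytic function of $\zeta^{(k)}\in\mathbb R^4$. It is nonconstant, since it vanishes where $h\omega_k=\pi$ and does not vanish on $U$.

Let $j\in\mathbb Z^m\setminus\{0\}$. The limit of $j\cdot\vartheta=\sum_k j_k\vartheta_k$ then has nonzero gradient almost everywhere. Near a point with nonzero gradient, we use $j\cdot\vartheta$ as one coordinate. For a continuous test function supported near this point, the transformed integrands converge in $L^1$, including the Gaussian density and the Jacobian. The Riemann–Lebesgue lemma and a partition of unity give
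$$
\mathbb E\big[\phi(\zeta)e^{ij\cdot\vartheta/\varepsilon}\big]\to0\qquad\text{for all }\phi\in C_c(U).
$$
Thus the phases are asymptotically uniform, mutually independent and independent of $\zeta$. Lemma 3.5 gives the other two limits in (8). ∎

### Proof of Lemma 3.7

The forecast $\hat V_3$ is a continuous function of $V_0$ and the noises, and the noises have full support. It therefore suffices to construct suitable noise values for a collapsed $V_0$. For a collapsed forecast, $K=(1-\kappa)H^\top$. We can thus assign any common values to $(x,\omega,f)$ in the analysis, while $(z,q)$ is unchanged.

At time $1$, choose $f=0$, $h\omega=\pi/2$ and $|x|\to\infty$. By Lemma 3.5, the next forecast has $\hat z=-e^{-\tau}x(1+o(1))$. Choose the sign of $x$ so that $\hat z\cos h\omega_0>0$.

At time $2$, choose $f=0$ and $\omega=\omega_0$, and choose $x$ so that
$$
w=\hat z\,\frac{e^{i(\chi-h\omega_0)}}{\cos(\chi-h\omega_0)} .
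$$
Here $\chi$ ranges over a small fixed interval around $0$. By Lemma 3.5, the forecast at time $3$ satisfies $\hat w/|w|\to e^{-\tau+i\chi}$ uniformly in $\chi$. The intermediate value theorem gives a $\chi$ with $\hat x=0$, and then $\hat z\to+\infty$. The claims about $\hat\omega$, $\hat f$ and $\hat q$ also follow from Lemma 3.5. ∎

### Proof of Lemma 3.8(a)

We choose constants $M\ge1$, $L\ge1$ and $\kappa_0$, in this order, depending only on $m$. Assume $\kappa\le\kappa_0$, and set
$$
\sigma=hr\le\tfrac12,\qquad\nu=\min\{\sigma,\kappa_0\kappa\}.
$$
Constants in $O(\cdot)$ depend only on $m$, and not on $M$ or $L$. The notation $o(\cdot)$ refers to $\kappa_0\to0$ with $m,M,L$ fixed, uniformly in all other quantities. Thus $\kappa=o(1)$ and $\nu=o(\kappa)$.

**Step 1: target angles and the sets $\mathcal K_n$.** There are $\varphi_n\in(-\pi/2,\pi/2)$ such that
$$
\varphi_{n+1}=\mathcal T(\varphi_n)+(1-\kappa)h\,\omega(u_{n+1}),\qquad\frac1{2\kappa}\le|\tan\varphi_n|\le\frac5\kappa. \tag{B.1}
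$$
Indeed, $\mathcal T$ maps $(-\pi/2,\pi/2)$ bijectively onto $\mathbb R$, and $h|\omega(u_{n+1})|\le h\rho\le1/2$. If $1\le|\varphi_{n+1}|\le\pi/2$, the equation has a unique solution $\varphi_n$. This solution satisfies the stated bounds, and hence $|\varphi_n|\ge1$. Solve backward from $\varphi_N=1$ and take a diagonal subsequence as $N\to\infty$.

For large constants $Q$ and $D$, which may depend on all parameters, define $\mathcal K_n$ by
$$
\begin{aligned}
&|h\bar\omega^\circ-\varphi_n|<\sigma, &&|d\omega^\circ|<r,\\
&|dR^\circ|<M\nu^2, &&r|k_R|<\kappa^{1/4}\nu^2,\\
&|dq^\circ|<1, &&r|k_q|<\kappa^{1/4},\\
&|\bar q^\circ|<Q, &&\max_k(|x_k^\circ|+|f_k^\circ|)<D.
\end{aligned}\tag{B.2}
$$
Since $\bar R^\circ=1$, these conditions imply $R_k^\circ\ge1/2$.

For the collapsed forecasts of Lemma 3.7, all perturbations and both gain rows vanish. The first condition eventually holds for every $\omega_0$ in an open interval. The last two hold when $Q$ and $D$ are large. The conditions are open, so $\mathbb P(E_3)>0$ for every $W_*$.

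In Steps 2–5, we start from a state satisfying (B.2) with non-strict inequalities. We apply the limit forecast (8), followed by the analysis at $\varepsilon=0$.

**Step 2: favorable noise.** Write the analysis angles as
$$
h\omega_k=\varphi_n+\nu(\gamma+\eta_k),\qquad\gamma\in\mathbb R,\quad\eta\in\mathbf 1^\perp .
$$
Let $\zeta'$ collect the $x$- and $f$-components of $\zeta$. We restrict to $|\gamma|\le L$, $|\eta|\le1$ and $|\zeta'|\le r$, where $|\zeta^{(k)}|\le(L+4)r$. By (6), the density of $(\gamma,\eta,\zeta'/r)$ on this set is at least
$$
c(m,L)(\nu/\sigma)^m. \tag{B.3}
$$

The points $\hat f_k$ depend only on $\zeta'$ and $\theta$. Given $\zeta'$, their convex hull contains $0$ with probability at least $1/4$, which is the probability for three independent uniform directions. We restrict to this event, and take convex weights $\varpi$ with $\sum_k\varpi_k\hat f_k=0$.

Since $m\ge4$, there is also a unit vector $e\in\mathbf 1^\perp$ with $\sum_ke_k\hat f_k=0$. We further require
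$$
|\eta\cdot g|\ge c_1|g|\qquad\text{for }g\in\{e,\ dR^\circ,\ dq^\circ\}. \tag{B.4}
$$
This removes three slabs from the unit ball of $\mathbf 1^\perp$. For a small $c_1=c_1(m)$, at least half of its volume remains.

Fix such $\zeta'$, $\theta$ and $\eta$. Only $\gamma$ now varies, and $\partial$ denotes its derivative.

**Step 3: the regression weights.** Put $\psi=\varphi_n+\nu\gamma$ and $\mu=\tan\psi$. By (B.1),
$$
\mu=(1+o(1))\tan\varphi_n,\qquad\partial\mu=O(\nu/\kappa^2).
$$
By (7) and (B.2), we have $R-R^\circ=o(\nu^2)$, $\partial R=o(\nu^2)$ and $q-q^\circ=o(1)$. All selected noise values lie in $U$.

Write $b_k=e^{-\tau+i\psi}(\ell_k+i\chi_k)$, so that $\ell_k+i\chi_k=R_ke^{i\nu\eta_k}$. Then
$$
\ell=R^\circ+O(\nu^2),\qquad\chi=\nu\eta+o(\nu^2),\qquad\partial\ell,\ \partial\chi=o(\nu^2). \tag{B.5}
$$
In (A.1) and (A.2) we may replace $\operatorname{Im}b$ by its multiple $\chi+\mu\ell$. With this normalization,
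$$
a=\nu(\eta+o(1)),\quad\partial a=o(\nu),\quad\bar\chi+\mu\bar\ell=O(1/\kappa),\quad\partial(\bar\chi+\mu\bar\ell)=o(1/\kappa).
$$

The matrices $Y$, $\Sigma$ and $T_0$ do not depend on $\gamma$. The two $f$-rows of $Y$ annihilate $e$, so $|Ye|\le\nu/h\le r$ and $e\cdot\Sigma^{-1}e\le2$. The Cauchy–Schwarz inequality and (B.4) give
$$
a\cdot\Sigma a\ge\frac{(a\cdot e)^2}{e\cdot\Sigma^{-1}e}\ge\frac{c_1^2\nu^2}4 .
$$

Next, $\bar{\hat{\mathbf o}}+Y\varpi=\sum_k\varpi_k\hat{\mathbf o}_k$ has zero $f$-part and norm at most $\pi/(2h)$. Hence $\mathbf o(u_{n+1})-\bar{\hat{\mathbf o}}$ differs from $Y\varpi$ by at most $3/h$. It follows that
$$
|\beta_0|\le1+\frac{3}{2\sigma}=O(1/\nu),\qquad|\partial\beta_0|\le|T_0|\nu/h=O(1).
$$
None of these bounds depends on the size of $f$. Substituting them into (A.1), we obtain
$$
\bar\beta=O\Big(\frac1{\kappa\nu}\Big),\qquad\partial\bar\beta=o\Big(\frac1{\kappa\nu}\Big). \tag{B.6}
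$$
Consequently, $\ell_*:=\bar\ell+d\ell\cdot\bar\beta$ satisfies
$$
\ell_*=1+O(M\nu/\kappa)=1+o(1),\qquad\partial\ell_*=o(\nu/\kappa). \tag{B.7}
$$

**Step 4: amplification and the next angle.** The mean of the constraints in (A.2) gives $\bar\chi+d\chi\cdot\bar\beta=-\mu\ell_*$. Therefore
$$
G=\frac{e^{-\tau}\ell_*}{\cos\psi}\ge\frac1{4\kappa}>1. \tag{B.8}
$$
By Lemma A.1, the new value of $h\bar\omega^\circ$ is
$$
\Phi(\gamma)=\kappa e^{-\tau}(\psi+\nu\eta\cdot\bar\beta)+(1-\kappa)h\,\omega(u_{n+1}).
$$
Using the same constraint and (B.1), we get
$$
\Phi(\gamma)-\varphi_{n+1}=\mathcal T(\psi)-\mathcal T(\varphi_n)-\kappa e^{-\tau}\big[\mu(\ell_*-1)+\bar\chi+(d\chi-\nu\eta)\cdot\bar\beta\big].
$$
By (B.5)–(B.7), the last term is $O(M\nu/\kappa)$ and its derivative is $o(\nu/\kappa)$. Also $\partial[\mathcal T(\psi)]=-\nu\kappa e^{-\tau}\mu^2$. Hence
$$
\Phi(0)-\varphi_{n+1}=O(M\nu/\kappa),\qquad\frac{\nu}{8\kappa}\le-\partial\Phi\le\frac{26\nu}\kappa\quad\text{on }[-L,L].
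$$

Take $L$ to be a large multiple of $M$. Then $\Phi=\varphi_{n+1}$ at some point of $[1-L,L-1]$. The condition $|\Phi-\varphi_{n+1}|<\sigma$ thus holds on an interval of length at least
$$
\min\Big\{1,\frac{\sigma\kappa}{26\nu}\Big\}\ge\frac{\kappa_0\sigma\kappa}{26\nu},
$$
where we used $\sigma\kappa/\nu\le1/\kappa_0$. By (B.3) and Fubini's theorem, all our requirements hold with probability at least
$$
c_2\,\kappa(\nu/\sigma)^{m-1},\qquad c_2=c_2(m)>0. \tag{B.9}
$$

**Step 5: the other conditions in (B.2).** We mark the new state by a subscript $+$. Since $Sa=0$, $|S|\le1$ and $a=\nu(\eta+o(1))$, condition (B.4) gives
$$
|Sg|\le(1-c_1^2/8)|g|\qquad\text{for }g\in\{dR^\circ,dq^\circ\}.
$$
Moreover, $\operatorname{Re}b=e^{-\tau}\ell/\cos\psi-\mu\operatorname{Im}b$. Lemmas A.1 and A.2 therefore give $dR_+^\circ=S\,d\ell/\ell_*$ and $k_{R,+}=T^\top d\ell/\ell_*$. For $M$ large and then $\kappa_0$ small,
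$$
\begin{aligned}
|dR_+^\circ|&\le(1+o(1))\big[(1-c_1^2/8)M+O(1)\big]\nu^2<M\nu^2,\\
r|k_{R,+}|&=O(M\sqrt\kappa\,\nu^2)<\kappa^{1/4}\nu^2 .
\end{aligned}
$$
In the same way,
$$
|dq^\circ_+|\le1-c_1^2/8+o(1)<1,\qquad r|k_{q,+}|\le\sqrt\kappa<\kappa^{1/4},\qquad|d\omega_+^\circ|\le\kappa r<r .
$$
For large $Q$, (B.6) gives $|\bar q_+^\circ|\le e^{-\tau}(Q+1)+h|F|+2|\bar\beta|<Q$.

To bound $f_+^\circ$, we test (A.2) with
$$
\beta=\varpi-\mathbf 1_k-\frac{(\chi+\mu\ell)\cdot\varpi}{a\cdot e}\,e .
$$
This vector satisfies the constraint, has norm $O(1/(\kappa\nu))$, and makes the $f$-part of $\hat{\mathbf o}_k+Y\beta$ vanish. The minimum in (A.2) is thus bounded independently of $D$ and $Q$. The same then holds for $f_k^*$ and $f_{k,+}^\circ$. Since $x_{k,+}^\circ=x(u_{n+1})$, the last condition holds for large $D$.

**Step 6: finite amplitude.** By (B.8) and (B.9), the expectation in (9) for the limit step is at least
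$$
2\lambda_0:=(4\kappa)^{-p}c_2\,\kappa(\nu/\sigma)^{m-1}.
$$
Suppose that (9) fails with $\lambda_0$ for every $W_*$. Then it fails along a sequence of times and states with $W\to\infty$. Pass to a subsequence along which the state, $u_{n+1}$, $\varphi_n$ and $\varphi_{n+1}$ converge. The limits satisfy (B.1) and the non-strict form of (B.2), so Steps 2–5 apply to them.

Consider the function that equals $G^p$ where $a\neq0$, $G>1$ and the new state satisfies (B.2), and equals zero elsewhere. By Lemma A.2, it is lower semicontinuous in $\varepsilon$, the rescaled forecast, $u_{n+1}$ and $\varphi_{n+1}$. Lemma 3.6 and the portmanteau theorem show that the lower limit of its expectations is at least $2\lambda_0$. This is a contradiction.

Finally, $\sigma\le\sqrt2\tau r$ gives $\nu/\sigma\ge(\kappa_0/\sqrt2)\min\{1,\kappa/(\tau r)\}$. Hence $\lambda_0$ is at least the right-hand side of (5) when $c(m)$ is small. ∎

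### Proof of Lemma 3.8(b)

We choose small constants $\epsilon_0,\epsilon_1,\epsilon_2$, and then large $\alpha_0\ge r$, $Q$ and $W_*$, in this order. Only the last two may depend on $\alpha$ and on the law of $V_0$. Define $\mathcal K_n$ by
$$
|dR^\circ|<\epsilon_0,\quad|k_R|,|k_q|<\epsilon_1,\quad|dq^\circ|<1,\quad|\bar q^\circ|<Q,\quad\max_k|H(v^{\circ(k)}-u_n)|<1 .
$$
For large $\alpha_0$ and $Q$, Lemma 3.7 with $\omega_0=1/h$ gives $\mathbb P(E_3)>0$ for every $W_*$.

Start from a state in the closure of $\mathcal K_n$. Put $\psi_k=h\omega_k$, and let $\zeta'$ be as in part (a). Restrict the noise to
$$
|\zeta'|\le1,\qquad\psi_1\in[2\pi/3,11\pi/12],\qquad\psi_k\in[\pi/12,\pi/3]\quad(k\ge2).
$$
On this set $\zeta$ is bounded, and by (6) its density is bounded below. Both bounds are independent of $\alpha\ge r$ and of the constants being chosen. By (7), a small $\epsilon_1$ ensures
$$
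|R_k-1|\le2\epsilon_0,\qquad|\partial R_k/\partial\psi_k|\le\epsilon_0,\qquad|q-q^\circ|\le e^{\tau/2}-1 .
$$

Put $\mathsf x_k=R_k\sin\psi_k$ and $\mathsf z_k=R_k\cos\psi_k$. For fixed $\zeta'$, each map $\psi_k\mapsto\mathsf x_k$ is strictly monotone, is $2$-Lipschitz, and covers $[0.4,0.6]$. Hence the law of $\mathsf x$, restricted to our noise set, has a density bounded below on $[0.4,0.6]^m$. With $a=d\mathsf x\in\mathbf 1^\perp$, we further require
$$
|\bar{\mathsf x}-\tfrac12|\le\epsilon_0,\qquad\epsilon_2\le|a|\le\epsilon_0^2,\qquad a_1\ge|a|/2. \tag{B.10}
$$
The last condition defines a cone with nonempty interior in $\mathbf 1^\perp$. Under (B.10), we have $\mathsf z=\frac{\sqrt3}2(\mathbf 1-2\cdot\mathbf 1_1)+O(\epsilon_0)$, and so $\mathsf z\cdot a\le-|a|/2$.

Consider the limit forecasts allowed by Lemma 3.5. They have $b=e^{-\tau}(\mathsf z+i\mathsf x)$, $\hat s=e^{-\tau}s+hF$, and arbitrary $\hat f$ with $|\hat f_k|\le|f_k|+h|F|$. For these forecasts, $\hat{\mathbf o}$ is bounded independently of $\alpha$ and $Q$. Thus $\Sigma\to I$ and $T_0\to0$ uniformly as $\alpha\to\infty$. At $\varepsilon=0$, the weights $\beta^{(k)}$ stay bounded, and (A.1) gives $\bar\beta\to-\bar{\mathsf x}\,a/|a|^2$. For $\alpha\ge\alpha_0$, it follows that
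$$
G=e^{-\tau}(\bar{\mathsf z}+d\mathsf z\cdot\bar\beta)>\frac{e^{-\tau}}{8|a|}>1. \tag{B.11}
$$

We check the new state using Lemmas A.1 and A.2. For small $\epsilon_0$,
$$
|dR^\circ_+|\le e^{-\tau}|\mathsf z|/G\le16\sqrt m\,\epsilon_0^2<\epsilon_0,\qquad|dq^\circ_+|\le e^{-\tau/2}<1 .
$$
The new gain rows and the observed errors tend to zero uniformly as $\alpha\to\infty$, so their conditions hold for large $\alpha_0$. Finally, $|\bar q_+^\circ|\le e^{-\tau}Q+C''$ with $C''$ independent of $Q$, which is less than $Q$ for large $Q$.

For fixed $\alpha$ and $Q$, these strict inequalities hold on a compact set of limit forecasts and true states. By Lemmas 3.5 and A.2, they persist for $W_n\ge W_*$, together with (B.11).

We now integrate $|a|^{-(m-1)}$ over the region (B.10), using polar coordinates in the $(m-1)$-dimensional space $\mathbf 1^\perp$. The expectation in (9) is at least
$$
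c_3\log(\epsilon_0^2/\epsilon_2),
$$
where $c_3>0$ is independent of $\epsilon_2$ and $\alpha$. This exceeds $\lambda$ when $\epsilon_2$ is small enough. ∎

## References

[1] K. Takeda, Observed-unobserved information transfer in ensemble Kalman filtering for the partially observed Lorenz 96 model, arXiv:2507.23199.

[2] D. T. B. Kelly, K. J. H. Law, A. M. Stuart, Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time, Nonlinearity 27 (2014).

[3] K. J. H. Law, D. Sanz-Alonso, A. Shukla, A. M. Stuart, Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators, Physica D 325 (2016).

[4] A. Biswas, M. Branicki, A unified framework for the analysis of accuracy and stability of a class of approximate Gaussian filters for the Navier–Stokes equations, Nonlinearity 37 (2024).

[5] D. Sanz-Alonso, N. Waniorek, Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems, arXiv:2412.14318.

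[6] J. Harlim, A. J. Majda, Catastrophic filter divergence in filtering nonlinear dissipative systems, Commun. Math. Sci. 8 (2010) 27–43.

[7] G. A. Gottwald, A. J. Majda, A mechanism for catastrophic filter divergence in data assimilation for sparse observation networks, Nonlin. Processes Geophys. 20 (2013) 705–712.

[8] D. Kelly, A. J. Majda, X. T. Tong, Concrete ensemble Kalman filters with rigorous catastrophic filter divergence, Proc. Natl. Acad. Sci. USA 112 (2015).

[9] X. T. Tong, A. J. Majda, D. Kelly, Nonlinear stability and ergodicity of ensemble based Kalman filters, Nonlinearity 29 (2016).

[10] X. T. Tong, A. J. Majda, D. Kelly, Nonlinear stability of the ensemble Kalman filter with adaptive covariance inflation, Commun. Math. Sci. 14 (2016).

[11] B. R. Hunt, E. J. Kostelich, I. Szunyogh, Efficient data assimilation for spatiotemporal chaos: a local ensemble transform Kalman filter, Physica D 230 (2007).

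[12] J. A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.
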